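# The exact worst-case cost of expected capacity constraints for the metric vehicle routing problem with stochastic demands and a fixed number of routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vehicle routing problem with stochastic demands and a fixed number of routes, expected capacity constraints are known to increase the optimal objective value by an arbitrarily large amount. We determine the exact worst-case ratio as a function of the filling coefficient $\bar f$, the total expected demand divided by the total capacity of the fleet. For feasible instances with nonnegative demands and travel costs that satisfy the triangle inequality, the ratio is $3$ if $0<\bar f\le \frac12$, and $1+2/(1-\bar f)$ if $\frac12<\bar f<1$. This holds for both classical and preventive recourse, and the demands need not be independent. For deterministic demands, the worst-case ratio is smaller by exactly one. Additionally, under the same assumptions on costs and demands, we prove that the worst-case ratio of fixing the number of routes to $m\ge2$ is exactly $m$.

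## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before demand is known, and a vehicle returns to the depot when it needs to restock. The aim is to minimize the expected travel costs. Many exact algorithms prescribe the number of routes and, following Laporte et al. (2002), require that the expected demand on each route fits in one vehicle. The latter requirements are the expected capacity constraints, and their use was questioned by Florio et al. (2020). In this paper, we determine how much these constraints can cost when the number of routes is fixed.

Hoogendoorn and Spliet (2022) prove that fixing the number of routes can increase the optimal objective value arbitrarily (their Theorem 1), and that adding the expected capacity constraints can do so again (their Theorem 2). They return to both modeling choices in Hoogendoorn and Spliet (2025). Their instance for the second theorem satisfies the triangle inequality, but its expected demand fills the fleet completely. In contrast, the benchmark instances of Jabali et al. (2014) have filling coefficients between 0.80 and 0.95. This raises the question whether the ratio of the optimal values stays unbounded when some capacity is left unused.

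The upper bounds that we are aware of do not combine a limit on the number of routes with a limit on the demand per route. Archetti et al. (2006) show for deterministic demands that forbidding split deliveries at most doubles the costs. Legault et al. (2025) show, with a free number of routes, that expected capacity constraints asymptotically cost at most a factor three on Euclidean instances with independent identically distributed customers. The guarantees of Gupta et al. (2012) and Zhao and Xiao (2026) concern one vehicle without such constraints. These bounds do not carry over, because a fixed fleet may have no vehicle available for an additional route.

We give the exact worst-case ratio for every filling coefficient strictly between zero and one, assuming the triangle inequality and nonnegative demands. Table 1 places the result in the literature. The bound is independent of the numbers of customers and vehicles, and it jumps from 3 to 5 when the fleet becomes more than half full. For filling coefficients 0.80 and 0.95, it equals 11 and 41. We also give the exact ratio for fixing the number of routes to $m\geq 2$.

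Table 1: Worst-case effect of limiting the (expected) demand per route.

| Paper | Instances | Number of routes | Worst case |
|---|---|---|---|
| Archetti et al. (2006) | Metric, deterministic, versus split deliveries | Free | Ratio 2 |
| Legault et al. (2025) | Euclidean, i.i.d., asymptotic | Free | Ratio 3 |
| Hoogendoorn and Spliet (2022, 2025) | No restriction on $\bar f$ | Fixed | Unbounded |
| This paper | Metric, $0<\bar f\le\frac12$ | Fixed | Ratio 3 |
| This paper | Metric, $\frac12<\bar f<1$ | Fixed | Ratio $1+2/(1-\bar f)$ |

Our proofs build on several earlier ideas. Cutting a tour at regularly spaced positions and averaging over the offset goes back to Haimovich and Rinnooy Kan (1985) and Altinkemer and Gavish (1987). Our lower bound resembles the edge-by-edge bound for routing on trees of Labbé et al. (1991), and it counts return trips on parts of a route as in Ota and Fukasawa (2026). Our worst-case instances combine the customers at the depot of Hoogendoorn and Spliet (2022) with the two-point demands of Legault et al. (2025).

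The remainder is organized in the following way. Section 2 describes the problem and states the main results. Section 3 provides a lower bound on the costs of a solution. In Section 4, we turn any solution into one that satisfies the expected capacity constraints. Section 5 contains the worst-case instances, Section 6 treats the number of routes and small customers, and Section 7 concludes.

## 2 Problem description

We define three versions of the problem in Section 2.1 and two recourse models in Section 2.2. The worst-case ratios are stated in Section 2.3.

### 2.1 Three versions of the vehicle routing problem with stochastic demands

Consider a depot $0$ and a set $V'$ of $n$ customers, with symmetric travel costs $c_{(u,v)}\ge0$. We call an instance *metric* if these costs satisfy the triangle inequality. Customer $v$ has a random demand $D_v\ge0$ with finite mean $\mu_v$. The joint distribution of the demands is arbitrary. For $S\subseteq V'$ we write $D(S)=\sum_{v\in S}D_v$ and $\mu(S)=\sum_{v\in S}\mu_v$. Every vehicle has capacity $C>0$.

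A solution is a collection of nonempty routes from and to the depot that visits every customer once. Its costs are the first stage travel costs plus the expected costs of recourse, where each route is driven in its cheaper orientation. We use the names of Hoogendoorn and Spliet (2022):

- In the *Basic-VRPSD*, every solution is feasible. The optimal value is $z_B$.
- In the *FR-VRPSD*, there must be exactly $m$ routes, where $m\le n$. The optimal value is $z_F$.
- In the *VRPSD*, there must be exactly $m$ routes, and the customer set $S$ of each route must satisfy the expected capacity constraint $\mu(S)\le C$. The optimal value is $z_V$.

An instance is *feasible* if its VRPSD has a solution. Its filling coefficient is $\bar f=\mu(V')/(mC)$.

### 2.2 Recourse models

A vehicle starts its route with load $C$. Under *classical recourse*, it makes a corrective return trip whenever it is empty while the current customer $v$ still has unserved demand. This trip costs $s_v=2c_{(0,v)}$ and restores the load to $C$. As in Dror et al. (1989), a vehicle that is exactly empty after serving a customer continues to the next one.

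Under *preventive recourse*, the vehicle may also restock between consecutive customers $u$ and $v$, at costs $s_{(u,v)}=c_{(0,u)}+c_{(0,v)}-c_{(u,v)}$. These decisions are made to minimize the expected costs. Hence, no route is more expensive under preventive recourse than under classical recourse.

### 2.3 Worst-case ratios

Define the nondecreasing function

$$\rho(f)=\begin{cases}3&\text{if }0\le f\le\frac12,\\[1mm] 1+\dfrac{2}{1-f}&\text{if }\frac12<f<1.\end{cases}$$

**Theorem 1.** *The following holds for classical and for preventive recourse.*

1. *Every feasible metric instance with $\bar f<1$ satisfies $z_V\le\rho(\bar f)\,z_F$. If its demands are deterministic, then $z_V\le(\rho(\bar f)-1)\,z_F$.*
2. *Let $f\in(0,1)$ and $\varepsilon>0$. There is a feasible metric instance with $\bar f\le f$ and independent integer demands such that $z_V>(\rho(f)-\varepsilon)z_F$. There is also one with deterministic demands such that $z_V>(\rho(f)-1-\varepsilon)z_F$. If $f>j/(j+1)$ for a positive integer $j$, both can be chosen with $\mu_v\le C/j$ for all $v\in V'$.*

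**Theorem 2.** *For classical and for preventive recourse, every metric instance with $m\ge2$ satisfies $z_F\le m\,z_B$. For every $m\geq2$, there is a metric instance with $z_F=m\,z_B>0$.*

The two parts of Theorem 1 are proved in Sections 4 and 5, and Theorem 2 is proved in Section 6.1. In the proofs of all upper bounds, the instance is metric and demand is scaled so that $C=1$.

## 3 A lower bound on the costs of a solution

In this section, we distribute the costs of a solution over intervals of customers, which we call blocks. This allows us to compare two solutions one block at a time.

### 3.1 Blocks

Fix a solution $R$ with every route in its cheaper orientation. Number the customers $1,\dots,n$ route after route, in order of service. We refer to the pair $\{i,i+1\}$ as *gap* $i$. Let $\sigma_i=s_{(i,i+1)}$ if both customers are on the same route, and $\sigma_i=0$ otherwise. By the triangle inequality, $0\le\sigma_i\le\min\{s_i,s_{i+1}\}$.

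For $t\ge0$, consider the graph whose vertices are the customers with $s_v>t$ and whose edges are the gaps with $\sigma_i>t$. A *block* is a set of customers that forms a connected component of this graph for some $t$. Each block is an interval of customers within a single route of $R$. The *weight* $\lambda_I$ of block $I$ is the measure of the set of all $t$ for which $I$ is a component. All sums over $I$ below range over the blocks.

**Lemma 1.** *The blocks satisfy the following properties.*

1. *It holds that $s_v=\sum_{I\ni v}\lambda_I$ and $\sigma_i=\sum_{I\supseteq\{i,i+1\}}\lambda_I$.*
2. *Let $T$ be an interval of customers and $\emptyset\ne S\subseteq T$. The route that visits $S$ in increasing order has travel costs at most $\sum_{I:\,I\cap T\ne\emptyset}\lambda_I$. Equality holds if $S=T$ is a route of $R$.*
3. *Let $p<q$, and let gap $i$ minimize $\sigma_i$ over $p\le i<q$. Every block that contains gap $i$ also contains $p$ and $q$.*

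*Proof.* Customer $v$ lies in a component precisely when $t<s_v$, and gap $i$ precisely when $t<\sigma_i$. This proves property 1.

Next, let $T=\{a,\dots,b\}$. If a block meets $T$, the intersection has one more customer than it has gaps. By property 1,

$$\sum_{I:\,I\cap T\ne\emptyset}\lambda_I=\sum_{v=a}^{b}s_v-\sum_{i=a}^{b-1}\sigma_i=c_{(0,a)}+\sum_{i=a}^{b-1}\left(c_{(0,i)}+c_{(0,i+1)}-\sigma_i\right)+c_{(0,b)}.$$

These are the costs of the closed walk $0,a,\dots,b,0$ that passes through the depot between different routes of $R$. Shortcutting this walk proves property 2.

Finally, if $\sigma_i>t$, then every gap between $p$ and $q$ is an edge of the graph for $t$. This proves property 3. □

### 3.2 Counting return trips

Let $N(x)=\max\{\lceil x\rceil-1,0\}$ for $x\ge0$. This function is nondecreasing, and

$$x-1\le N(x)\le x,\qquad N(x)+N(y)\le N(x+y)\le N(x)+N(y)+1.\tag{1}$$

Define $\tau(I)=1+\mathbb E[N(D(I))]$ and $L(R)=\sum_I\lambda_I\tau(I)$. By (1),

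$$\tau(I)\ge\max\{1,\mu(I)\}.\tag{2}$$

**Lemma 2.** *Under both recourse models, the costs of $R$ are at least $L(R)$.*

*Proof.* By property 2 of Lemma 1, the first stage travel costs are $\sum_I\lambda_I$. Fix a demand realization and the recourse actions taken for it. Let $Y_I$ count the corrective trips at customers of $I$ and the preventive trips at gaps within $I$. By property 1, the costs of recourse are $\sum_I\lambda_IY_I$.

The vehicle reaches $I$ with a load of at most one, and each trip adds at most one. Hence $1+Y_I\ge D(I)$, which implies $Y_I\ge N(D(I))$. Taking expectations completes the proof. □

The next lemma provides upper bounds on the number of return trips of an arbitrary route.

**Lemma 3.** *Consider an oriented route with customer set $U$ under classical recourse.*

1. *If $S\subseteq U$ is visited consecutively, there are at most $N(D(S))+1$ corrective trips at customers of $S$. If the route starts with $S$, there are exactly $N(D(S))$.*
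2. *The expected number of corrective trips on the route is at most $\mu(U)$.*
3. *If the customers are visited in nonincreasing order of $s_v$, the expected costs of recourse are at most $\sum_{v\in U}s_v\mu_v$.*

*Proof.* If $x$ is the demand served before $S$, the number of trips at $S$ is $N(x+D(S))-N(x)$. Properties 1 and 2 now follow from (1).

For property 3, the route starts with $U_t=\{v\in U:s_v>t\}$ for every $t$. The expected costs of recourse are therefore

$$\int_0^\infty\mathbb E[N(D(U_t))]\,dt\le\int_0^\infty\mu(U_t)\,dt=\sum_{v\in U}s_v\mu_v.\qquad\square$$

## 4 Imposing the expected capacity constraints

Consider a feasible instance with $\bar f<1$ and a solution $R$, numbered as in Section 3.1. Let

$$\kappa=\begin{cases}1&\text{if }\bar f\le\frac12,\\ 1-\bar f&\text{if }\bar f>\frac12,\end{cases}$$

so that $\rho(\bar f)=1+2/\kappa$. A customer is *small* if $\mu_v\le\kappa$, and *large* otherwise. Since the instance is feasible, large customers only exist if $\bar f>\frac12$, in which case $\kappa<\frac12$.

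We group the small customers into pieces in Section 4.1, assign the pieces to vehicles in Section 4.2, and form routes in Section 4.3. The construction uses two random offsets, independent of each other and of the demands. We say *average* for an expectation over the offsets, and reserve *expected* for the demands.

### 4.1 Pieces

Let $w_v=\mu_v$ for small customers and $w_v=0$ for large customers, and write $w(S)=\sum_{v\in S}w_v$. Associate with customer $v$ the interval $[w_1+\dots+w_{v-1},\,w_1+\dots+w_v)$.

Draw $\xi$ uniformly from $[0,\kappa/2)$. A customer receives one *mark* for each of the points $\xi,\ \xi+\kappa/2,\ \xi+\kappa,\dots$ in its interval. Denote by $M(S)$ the total number of marks in $S$. For every interval of customers $T$,

$$\lfloor 2w(T)/\kappa\rfloor\le M(T)\le\lceil 2w(T)/\kappa\rceil,\quad\text{and the average of }M(T)\text{ is }2w(T)/\kappa.\tag{3}$$

In particular, a small customer has at most two marks and a large customer has none.

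Between every two successive marked customers, we cut the sequence $1,\dots,n$ at a gap with the smallest value $\sigma_i$. We call the resulting intervals *segments*. Each segment contains exactly one marked customer, unless there are no marks at all, in which case there is one segment. Each segment $T$ provides one or two *pieces*, and each piece is contained in an interval called its *span*:

- If $M(T)\le1$, the small customers of $T$ form one piece, with span $T$.
- If $M(T)=2$, both marks belong to one customer $p$. The other small customers of $T$ form a first piece, with span $T$. The set $\{p\}$ forms a second piece, with span $\{p\}$.

We discard empty pieces and list the others as $P_1,P_2,\dots$, segment by segment, with a first piece before the corresponding second piece.

**Lemma 4.** *Every piece $P$ satisfies $\mu(P)\le\kappa$.*

*Proof.* By (3), every segment satisfies $w(T)<(M(T)+1)\kappa/2$. This settles the case $M(T)\le1$. If $M(T)=2$, then $w(T)<3\kappa/2$ and $\kappa/2<\mu_p\le\kappa$, so both pieces have a mean demand of at most $\kappa$. □

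### 4.2 Assignment to vehicles

**Case I: $\bar f\le\frac12$.** There are at most $\max\{1,M(V')\}$ pieces, and $M(V')\le\lceil2\bar fm\rceil\le m$ by (3). We give each piece its own vehicle.

**Case II: $\bar f>\frac12$.** Take any feasible solution of the VRPSD, and let $A_k$ be the set of large customers on its $k$-th route. We assign $A_k$ to vehicle $k$. Let $a_k=\bar f-\mu(A_k)$, and call vehicle $k$ *open* if $a_k\ge0$. Because $\sum_{k=1}^m a_k=w(V')\ge0$, there is an open vehicle, and

$$\Lambda=\sum_{k\text{ open}}a_k\ge w(V').$$

If $\Lambda=0$, we assign all pieces to one open vehicle. Otherwise, we divide a circle of circumference $\Lambda$ into half-open arcs, one of length $a_k$ for each open vehicle $k$. Draw $\xi'$ uniformly from $[0,\Lambda)$ and let $y_i=\sum_{l<i}\mu(P_l)\in[0,\Lambda]$. Piece $P_i$ is assigned to the vehicle whose arc contains $y_i+\xi'$ modulo $\Lambda$.

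In both cases, a *leg* is the union of a maximal sequence of consecutive pieces that are assigned to the same vehicle. The legs inherit the order of the pieces.

**Lemma 5.** *The assignment satisfies the following properties.*

1. *Every vehicle has at most two legs. If it has two, one of them contains $P_1$.*
2. *The mean demand assigned to any vehicle is at most $1$.*
3. *In Case II, the mean demand assigned to an open vehicle is on average at most $1-\kappa$.*

*Proof.* In Case I, this follows from Lemma 4. In Case II, a vehicle that is not open only receives $A_k$, which is part of a feasible route. If $\Lambda=0$, all pieces have mean demand zero and the properties are immediate. So suppose that $\Lambda>0$ and that $k$ is open.

The values $y\in[0,\Lambda]$ for which $y+\xi'$ lies in the arc of $k$ have total length $a_k$. They form either one interval, or two intervals of which one contains $0=y_1$ and the other contains $\Lambda$. This proves property 1.

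By Lemma 4, the pieces with $y_i$ in an interval of length $\ell$ have a total mean demand of at most $\ell+\kappa$. If the interval contains $\Lambda$, this total is even at most $\ell$, because $w(V')\le\Lambda$. Hence, vehicle $k$ receives at most $\mu(A_k)+a_k+\kappa=1$, which proves property 2.

Given $\xi$, each piece is assigned to $k$ with probability $a_k/\Lambda$. The average is therefore $\mu(A_k)+w(V')a_k/\Lambda\le\mu(A_k)+a_k=1-\kappa$, which proves property 3. □

### 4.3 Routes

Each vehicle first visits its legs, each in increasing order of the customers. If it has two legs, it visits the one containing $P_1$ second. It then visits its large customers in nonincreasing order of $s_v$. Vehicles without customers are dropped. Observe that every leg that does not contain $P_1$ is at the start of its route.

There might now be fewer than $m$ routes. As long as this is the case and some route contains customers from two different routes of $R$, we split it. That is, we select one of these routes of $R$ and move the corresponding customers to a new route, preserving the order on both routes. We call the result $R'$.

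By Lemma 5, $R'$ satisfies the expected capacity constraints, and it has at most $m$ routes. If no route can be split, there are at least as many routes as in $R$. Hence, $R'$ has exactly $m$ routes whenever $R$ has at least $m$ routes. In Appendix A, we prove the following bound on its costs.

**Theorem 3.** *Let $R$ be any solution of a feasible metric instance with $\bar f<1$. On average, the costs of $R'$ under classical recourse are at most $\rho(\bar f)L(R)$, and its first stage travel costs are at most $(\rho(\bar f)-1)L(R)$.*

*Proof of part 1 of Theorem 1.* Let $R$ be optimal for the FR-VRPSD under the recourse model at hand. Every outcome $R'$ is feasible for the VRPSD, and $L(R)\le z_F$ by Lemma 2. By Theorem 3, some outcome costs at most $\rho(\bar f)z_F$ under classical recourse, and therefore also under preventive recourse.

If demand is deterministic, no route of $R'$ needs recourse, so the bound on the first stage travel costs applies instead. □

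Note that Lemma 2 holds for each demand realization separately. The bound therefore remains valid if the return trips of $R$ are chosen with advance knowledge of all demands, while $R'$ only uses classical recourse.

## 5 Worst-case instances

Our instances have *near* customers, located at the depot, and *far* customers, which share a location at distance 1 from the depot. Such instances are metric.

*Proof of part 2 of Theorem 1.* Let $C$ be a large integer. There are $k\ge2$ far customers with mean demand $b$, and $m\ge k$ routes. We distinguish two cases.

**Case I: $f\le\frac12$.** Let $b=\lfloor C/2\rfloor+1$, and include $m$ near customers with demand 1. For $C\geq4$ the instance is feasible, and no feasible route contains two far customers. If $C>1/f$ and $m$ is sufficiently large, then $\bar f=(m+kb)/(mC)\le f$.

**Case II: $f>\frac12$.** Let $j$ be any positive integer with $f>j/(j+1)$, for instance $j=1$. Let $a$ be the largest integer below $fC/j$. For large $C$, it holds that $a>C/(j+1)$. Include $jm$ near customers with demand $a$, and let $b=\lfloor(C-ja)/2\rfloor+1$. Then $b\le C-ja<2b$, and all mean demands are at most $C/j$.

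The instance is feasible, since $j$ near customers and one far customer fit on a route. A feasible route contains at most $j$ near customers, so each of the $m$ routes contains exactly $j$. Consequently, no route of a feasible solution contains two far customers. If $m$ is sufficiently large, then $\bar f=(jam+kb)/(mC)\le f$.

In both cases, $C/b\to\rho(f)-1$ as $C\to\infty$. Without expected capacity constraints, we can put all far customers on one route and spread the near customers over the other $m-1$ routes. By property 2 of Lemma 3,

$$z_F\le 2+2kb/C.$$

Let each far customer independently have demand $C+1$ with probability $b/(C+1)$, and demand 0 otherwise. Under both recourse models, a demand of $C+1$ forces a corrective trip of costs 2. Since the far customers are on $k$ different routes, $z_V\ge2k(1+b/(C+1))$. Hence,

$$\frac{z_V}{z_F}\ge\frac{k\,(1+b/(C+1))}{1+kb/C}\longrightarrow\frac Cb+\frac C{C+1}\qquad\text{as }k\to\infty.$$

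This limit tends to $\rho(f)$ as $C\to\infty$. If the far customers instead have deterministic demand $b$, then $z_V\ge2k$, and the limit is $C/b$. Choosing first $C$, then $k$ and finally $m$ sufficiently large proves the claim. □

## 6 Number of routes and small customers

In this section, we apply the preceding results to the fixed number of routes, to spare vehicles and to instances with small customers. All statements hold for both recourse models.

### 6.1 Fixed number of routes

*Proof of Theorem 2.* Let $R$ be optimal for the Basic-VRPSD. Give each of the customers $1,\dots,m-1$ its own route, and visit $m,\dots,n$ in increasing order on one more route. We use classical recourse. By Lemma 1, the costs are at most $\sum_I\lambda_Ig(I)$, where $g(I)$ is the number of new routes that meet $I$ plus the expected number of corrective trips at customers of $I$.

If $\min I\le m$, every route that meets $I$ starts with its customers in $I$. Lemma 3 and (1) then give $g(I)\le m+\tau(I)-1$. Otherwise, only the last route meets $I$, and $g(I)\le 1+\tau(I)$. In both cases $g(I)\le m\tau(I)$, so $z_F\le mL(R)\le mz_B$.

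Equality is attained by the instance in Theorem 1 of Hoogendoorn and Spliet (2022). It has $m$ far customers, whose total demand we take to be at most $C$, so that $z_B=2$ and $z_F=2m$. □

### 6.2 Spare vehicles

Let $m^*$ be the smallest number of routes with which the expected capacity constraints can be satisfied. We refer to $h=m-m^*$ as the number of spare vehicles.

**Corollary 1.** *Consider feasible metric instances.*

1. *If $h=0$ and $\bar f<1$, then $z_V\le\rho(\bar f)z_B$.*
2. *If $h\ge1$, then $z_V\le(1+2m/h)z_F$. For all $h\geq1$ and $m>5h$, there is an instance with $z_V\ge\frac{m-h}{6h}z_F>0$.*

*Proof.* For the first claim, apply Theorem 3 to an optimal solution of the Basic-VRPSD. Since $m=m^*$, the solution $R'$ cannot have fewer than $m$ routes. The upper bound in the second claim follows from Theorem 1, because $1-\bar f\ge h/m$.

For the lower bound, let $C=m-h>4h$. Take $C$ near customers with demand $C-2h$ and $C$ far customers with demand $2h$, so that $m^*=C$. In a feasible solution, $C$ routes contain one near customer and at most one far customer each. The other $h$ routes contain at most $C/2$ far customers in total. Hence, at least $C/2$ routes visit the far location, and $z_V\ge C$.

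Without expected capacity constraints, we give each near customer its own route and spread the far customers over $h$ routes. By property 2 of Lemma 3, $z_F\le2h+4h$. □

For $m>5h\ge5$, the worst-case ratio is thus of the order $m/h$. A constant guarantee in terms of spare vehicles alone requires that a constant fraction of the fleet is spare.

### 6.3 Small customers

By part 2 of Theorem 1, limiting the mean demands to $C/j$ does not improve the worst case for filling coefficients above $j/(j+1)$. For $j\ge2$ and filling coefficients up to $(j-1)/j$, the next result gives a ratio of at most 4.

**Theorem 4.** *Let $\alpha\in(0,1)$. Every metric instance with $\bar f\le1-\alpha$ and $\mu_v\le\alpha C$ for all $v\in V'$ satisfies $z_V\le\left(2+\frac1{1-\alpha}\right)z_F$.*

The proof is given in Appendix B.

## 7 Conclusion

For feasible metric instances with a fixed number of routes, we have determined the worst-case ratio of imposing expected capacity constraints, for every filling coefficient strictly between zero and one. The ratio is the same for classical and preventive recourse, and for independent and dependent demands. It can only grow without bound if the filling coefficient tends to one.

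Two questions remain. First, the instances that approach $\rho$ have demand realizations above the vehicle capacity. If these are excluded, Theorem 1 only locates the worst-case ratio between $\rho-1$ and $\rho$. Secondly, our worst-case instances use many vehicles, and we have not determined the exact ratio when both $m$ and $\bar f$ are given.

## A Costs of the constructed solution

In this section, we prove Theorem 3. We first relate pieces and legs to blocks. We then bound the costs of the small and the large customers separately, and finally add the bounds for each block. The routes of $R'$ are driven in the order in which they were constructed, under classical recourse.

We repeatedly use two facts about the splitting in Section 4.3. It preserves the order of visits, and it never separates two customers of one vehicle that lie on the same route of $R$.

**Lemma 6.** *Every block $I$ satisfies the following properties.*

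1. *It meets the spans of at most $\max\{1,M(I)\}$ pieces.*
2. *If leg $H$ precedes leg $H'$ and both meet $I$, then $H'$ contains no customer smaller than $\min I$.*

*Proof.* Suppose that $I$ meets more than one segment. It then contains the cut gap between any two successive segments that it meets. By property 3 of Lemma 1, it contains the marked customer of every segment that it meets. These segments provide at most $M(I)$ pieces.

If $I$ lies within one segment, it meets at most one span, unless it contains a customer with two marks. In that case it meets at most two spans and $M(I)=2$. This proves property 1.

For property 2, let $y\in H\cap I$ and suppose that $x\in H'$ with $x<\min I$. Then $x<y$, although the piece of $x$ comes after the piece of $y$. This is only possible if these are the two pieces of one segment $T$, the second being $\{x\}$. The marked customer $x$ of $T$ is not in $I$, so $I\subseteq T$ by the first paragraph. But then neither $\{x\}$ nor any later piece meets $I$. Since $H'$ starts with the piece $\{x\}$, it does not meet $I$, which is a contradiction. □

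**Lemma 7.** *The first stage travel costs of $R'$ are at most*

$$\sum_I\lambda_I\max\{1,M(I)\}+\sum_{v\text{ large}}s_v.$$

*Proof.* Each route of $R'$ is a concatenation of single large customers and of sets $H\cap T\cap r$ visited in increasing order. Here $H$ is a leg, $T$ is a segment and $r$ is the customer set of a route of $R$. By the triangle inequality, the travel costs do not decrease if each of these parts is served by a separate route. A large customer $v$ then costs $s_v$.

A nonempty set $H\cap T$ consists of one or two pieces, and it lies within the span $T'$ of one of them. Different sets $H\cap T$ give different pieces. We apply property 2 of Lemma 1 to $H\cap T\cap r$ and the interval $T'\cap r$, and sum over $r$. Since each block lies in a single route $r$, the costs for $H\cap T$ are at most $\sum_{I:\,I\cap T'\ne\emptyset}\lambda_I$. Summing over all nonempty sets $H\cap T$ and applying property 1 of Lemma 6 completes the proof. □

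**Lemma 8.** *For every block $I$, the expected number of corrective trips of $R'$ at small customers of $I$ is at most $\tau(I)$. If $w(I)<\kappa/2$, it is at most $1$.*

*Proof.* Let $H_1,\dots,H_q$ be the legs that meet $I$, in order. Each set $H_i\cap I$ is visited consecutively on one route of $R'$.

For $i\ge2$, the leg $H_i$ does not contain $P_1$, so its vehicle starts with this leg. By property 2 of Lemma 6, the vehicle starts with $H_i\cap I$. The same then holds for the route of $R'$ that contains this set. By Lemma 3 and (1), the number of trips is at most

$$1+\sum_{i=1}^qN(D(H_i\cap I))\le1+N(D(I)),$$

and the right-hand side has expectation $\tau(I)$.

If $w(I)<\kappa/2$, then $M(I)\le1$ by (3). By property 1 of Lemma 6, all small customers of $I$ lie in one piece, and therefore on one route of $R'$. This route has a mean demand of at most 1, so the claim follows from property 2 of Lemma 3. □

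**Lemma 9.** *Let $e_v$ be the expected number of corrective trips of $R'$ at customer $v$. The average of $\sum_{v\text{ large}}s_v(1+e_v)$ is at most*

$$\left(\frac2\kappa-1\right)\sum_I\lambda_I\big(\mu(I)-w(I)\big).$$

*Proof.* We may assume that there are large customers, so that $\kappa<\frac12$. By property 1 of Lemma 1,

$$\sum_{v\text{ large}}s_v\mu_v=\sum_I\lambda_I\big(\mu(I)-w(I)\big).\tag{4}$$

It therefore suffices to show for each vehicle $k$ that the average of $\sum_{v\in A_k}s_v(1+e_v)$ is at most $(2/\kappa-1)\sum_{v\in A_k}s_v\mu_v$.

**Case I: vehicle $k$ is open.** Let $v\in A_k$. By property 2 of Lemma 3, $e_v$ is at most the mean demand assigned to vehicle $k$. By property 3 of Lemma 5, the average of $1+e_v$ is at most $2-\kappa$. Since $\mu_v>\kappa$, this is at most $(2/\kappa-1)\mu_v$.

**Case II: vehicle $k$ is not open.** The routes obtained from this vehicle consist only of large customers, in nonincreasing order of $s_v$. By property 3 of Lemma 3,

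$$\sum_{v\in A_k}s_v(1+e_v)\le\sum_{v\in A_k}s_v(1+\mu_v).$$

Moreover, $(2/\kappa-2)\mu_v\ge2-2\kappa\ge1$, so that $1+\mu_v\le(2/\kappa-1)\mu_v$. □

*Proof of Theorem 3.* By (3), $M(I)\ge1$ if $w(I)\ge\kappa/2$, and $M(I)\le1$ otherwise. Hence, the average of $\max\{1,M(I)\}$ is $\max\{1,2w(I)/\kappa\}$.

Let $\bar e(I)$ be the average of $\sum_{v\in I\text{ small}}e_v$. By property 1 of Lemma 1, the costs of recourse at small customers are on average $\sum_I\lambda_I\bar e(I)$. Together with Lemmas 7 and 9, this shows that the average costs of $R'$ are at most $\sum_I\lambda_Ig(I)$, where

$$g(I)=\max\left\{1,\frac{2w(I)}\kappa\right\}+\bar e(I)+\left(\frac2\kappa-1\right)\big(\mu(I)-w(I)\big).$$

We bound $g(I)$ using Lemma 8 and (2).

**Case I: $w(I)\ge\kappa/2$.** We obtain

$$g(I)\le\frac2\kappa\mu(I)+\tau(I)\le\left(1+\frac2\kappa\right)\tau(I).$$

**Case II: $w(I)<\kappa/2$.** We obtain

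$$g(I)\le2+\left(\frac2\kappa-1\right)\mu(I)\le\left(1+\frac2\kappa\right)\tau(I).$$

Since $\rho(\bar f)=1+2/\kappa$, the first claim follows.

For the second claim, note that $s_v\le s_v\mu_v/\kappa$ for every large customer. By Lemma 7 and (4), the average first stage travel costs are at most

$$\sum_I\lambda_I\left[\max\left\{1,\frac{2w(I)}\kappa\right\}+\frac{\mu(I)-w(I)}\kappa\right].$$

The term in brackets is at most $2\mu(I)/\kappa$ in Case I, and at most $1+\mu(I)/\kappa$ in Case II. By (2) and $\kappa\le1$, both are at most $(2/\kappa)\tau(I)=(\rho(\bar f)-1)\tau(I)$. □

## B Instances with small customers

*Proof of Theorem 4.* Let $R$ be optimal for the FR-VRPSD, and let every customer form its own piece. We assign the pieces by the circle of Section 4.2, using $m$ arcs of length $1-\alpha$. The circumference is at least $\mu(V')$, because $\bar f\le1-\alpha$.

As in the proof of Lemma 5, each vehicle receives a mean demand of at most $(1-\alpha)+\alpha=1$. It has at most two legs, and if it has two, one contains customer 1. Section 4.3 thus yields a feasible solution $R'$ of the VRPSD.

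The legs are now intervals of customers. The endpoints of the arcs are equally spaced, so customers $v$ and $v+1$ lie in different legs with probability at most $\mu_v/(1-\alpha)$. Hence, a block $I$ meets on average at most $1+\mu(I)/(1-\alpha)$ legs. We apply property 2 of Lemma 1 to each intersection of a leg with a route of $R$. This bounds the average first stage travel costs by $\sum_I\lambda_I(1+\mu(I)/(1-\alpha))$.

Of the legs that meet $I$, all but the first start within $I$ and are at the start of their route. As in Lemma 8, the expected number of corrective trips at $I$ is at most $\tau(I)$. By (2) and Lemma 2, the average costs of $R'$ are at most

$$\sum_I\lambda_I\left(1+\frac{\mu(I)}{1-\alpha}+\tau(I)\right)\le\left(2+\frac1{1-\alpha}\right)L(R)\le\left(2+\frac1{1-\alpha}\right)z_F.\qquad\square$$
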